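# Two-valued Polynomials and the Limits of Scale-free Linear Protocols for Delayed Regulated Synchronization on Trees with Finitely Many Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many scalars discrete-time agents must exchange to achieve delayed regulated synchronization at every prescribed exponential rate. The protocols are linear and time-invariant, the network is an unknown directed tree with unknown delays, and the coupling gains lie in a known set $E$ of $s\ge2$ values. For controllable and observable agents with a single input or a single output and a nonzero pole, $q$ scalars suffice if and only if some nonconstant polynomial $P$ of degree at most $q+1$ maps $E$ into $\{0,1\}$, with $P(0)\le0$ required when there is a nonzero real pole. The agents may be arbitrarily unstable. The least $q$ is $s-2$ for generic gains and $\lceil s/2\rceil-1$ for the best ones. Below the threshold, the convergence factor has a positive lower bound that no increase in protocol order removes. Under stated rank and multiplicity conditions, the criterion extends to multivariable agents and to heterogeneous introspective agents.

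## I. Introduction

Synchronization of multi-agent systems (MAS) by local feedback is a basic problem of cooperative control; see the survey [1]. When links have unknown delays, one can regulate the agents to a constant [2], or ask each agent in a directed tree to follow a delayed copy of a moving trajectory [3].

For the second objective, Nojavanzadeh, Liu, Saberi and Stoorvogel [4] gave *scale-free* protocols, which work for every tree and all delays. Their homogeneous design has three limitations. The agent's poles must lie in the closed unit disc. Each agent sends an additional message as large as its state. Finally, the closed loop contains the block $(1-g_i)A$, where $g_i$ is the normalized weight at agent $i$, and no design parameter moves these modes.

We study how far these limitations can be removed when the weights come from a finite list. Trees are special here, because finitely many weights then produce finitely many loop gains, whatever the size of the network. The problem becomes one of stabilization under an uncertain gain, which has been treated in two ways.

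1. For an interval of gains, the limits are described by gain-margin theory [5] and by consensusability conditions [6].
2. For finitely many plants, one has simultaneous stabilization. The closest result is that of Gündeş [7]: a plant and one positive multiple of it always have a common stabilizer. Results for generic tuples of plants [8], [9] do not cover multiples of a single plant. From three plants on, obstructions from complex function theory appear, and exact conditions are scarce [10], [11].

Let $q$ be the message dimension and $r$ the normal rank of the agent. We show the following for linear time-invariant protocols.

- If no nonconstant polynomial of degree at most $q+r$ is two-valued on $E$, the convergence factor is at least $c(E)|\lambda|$ for every eigenvalue $\lambda$ of the agent. Here $c(E)>0$ depends only on $E$. For real $\lambda$, avoiding this bound also requires a sign condition (Theorem 1).
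- Conversely, such a polynomial yields arbitrarily fast protocols for controllable and observable agents whose nonzero eigenvalues have geometric multiplicity one and are not invariant zeros. For generic $E$, the least $q$ is $\max\{0,s-1-r\}$ for every controllable and observable agent with a nonzero pole (Theorem 2 and Corollary 1).
- For heterogeneous introspective agents satisfying Assumption 2, with a cyclic exosystem matrix, the same criterion holds with the exosystem in place of the agent (Theorem 3).

The answer is therefore arithmetic. For a controllable and observable single-output agent with a nonzero pole, the weights $\{1,2,4,10\}$ require one scalar, while the more tightly grouped weights $\{1,2,3,4\}$ require two.

The lower bound uses the theory of zero-free holomorphic functions due to Bloch [12] and Cartan [13], recently advanced in [14] and [15]. The design uses interpolation by zero-free functions, as in strong stabilization [16]. Two-valued polynomials on arithmetic progressions were studied in [17]. Our results concern asymptotic rates; we give no bound on transients and no explicit value of $c(E)$.

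### Notations and definitions

The open unit disc is $\mathbb D$. The generating function of a sequence $e(k)$ is $\tilde e(t)=\sum_{k\ge0}e(k)t^k$, so $t$ represents a unit delay. Throughout, $E\subset(0,1)$ has $s\ge2$ elements. For $\gamma\in E$, let $\ell_\gamma$ be the Lagrange polynomial of degree $s-1$ that equals $1$ at $\gamma$ and $0$ on the rest of $E$.

**Definition 1.** Let $\delta(E)$ be the least degree of a nonconstant real polynomial $P$ with $P(E)\subset\{0,1\}$. Let $\delta_+(E)$ be the least degree of such a polynomial with $P(0)\le0$. For a square matrix $A$, put $\delta_A(E)=\delta_+(E)$ if $A$ has a nonzero real eigenvalue, and $\delta_A(E)=\delta(E)$ otherwise.

**Lemma 1.** *We have $\lceil s/2\rceil\le\delta(E)\le\delta_+(E)\le s-1$. For every $s$, some $E$ has $\delta_+(E)=\lceil s/2\rceil$. Moreover, $\delta(E)<s-1$ if and only if*

$$\sum_{\gamma\in I}\ \prod_{\gamma'\in E\setminus\{\gamma\}}\frac1{\gamma-\gamma'}=0\quad\text{for some nonempty } I\subsetneq E.\tag{1}$$

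*In particular, $\delta(E)=s-1$ for generic $E$.*

*Proof.* The polynomial $P(P-1)$ has at least $s$ zeros, which gives the first inequality. If $\gamma$ is the second smallest gain, then $\ell_\gamma(0)<0$, which gives the last.

Take distinct $\gamma_1,\dots,\gamma_{\lceil s/2\rceil}\in(0,1)$ and $P(g)=-M\prod_j(1-g/\gamma_j)$. For large $M>0$, the equation $P=1$ has a real solution near each $\gamma_j$. Any $s$ zeros of $P(P-1)$ then form an extremal set.

The sum in (1) is the coefficient of $g^{s-1}$ in $\sum_{\gamma\in I}\ell_\gamma$, which proves the equivalence. This sum is a nonzero rational function of the gains, since it is unbounded when a point of $I$ approaches a point outside $I$. ∎

**Remark 1.** For $s=2d$, Newton's identities show that $\delta(E)=d$ exactly when $E$ splits into two $d$-element sets with equal power sums of orders $1,\dots,d-1$. Such a splitting is a real ideal solution of the Prouhet–Tarry–Escott problem. If the gains are equally spaced and $s$ is prime, then $\delta(E)=s-1$, because the terms in (1) are proportional to $(-1)^j\binom{s-1}{j}\equiv1 \pmod s$; see [17].

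## II. Homogeneous MAS with Non-introspective Agents

The agents and the exosystem are

$$x_i(k+1)=Ax_i(k)+Bu_i(k),\quad y_i=Cx_i,\qquad x_r(k+1)=Ax_r(k),\quad y_r=Cx_r,$$

with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$ and $y_i\in\mathbb R^p$. Let $r$ be the normal rank of $G(t)=tC(I-tA)^{-1}B$.

The network is a directed tree with root $1$. Each agent produces a message $\xi_i\in\mathbb R^q$, where $q\ge0$. An agent $i$ with parent $j$ receives

$$\bar\zeta_i(k)=g_i\big(y_i(k)-y_j(k-\kappa_{ij})\big),\qquad \hat\zeta_i(k)=g_i\big(\xi_i(k)-\xi_j(k-\hat\kappa_{ij})\big).\tag{2}$$

The parent of the root is the exosystem, whose message is zero. The delays are unknown positive integers, and the gains $g_i$ are unknown elements of $E$. We write $\kappa_{ir}$ for the sum of the output delays between the exosystem and agent $i$.

In [4], an edge of weight $w$ has gain $w/(2+w)$, and $g_1=1/2$. All our results remain true if $g_1$ is fixed at a known element of $E$, so they cover that model when $1/2\in E$.

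All agents use one protocol, of arbitrary finite order and with real matrices:

$$x_{c,i}(k+1)=A_cx_{c,i}(k)+B_c\begin{pmatrix}\bar\zeta_i(k)\\ \hat\zeta_i(k)\end{pmatrix},\qquad u_i=F_cx_{c,i}+D_c\begin{pmatrix}\bar\zeta_i\\ \hat\zeta_i\end{pmatrix},\qquad \xi_i=H_cx_{c,i}.\tag{3}$$

Our lower bound allows any $D_c$. Our design has $D_c=0$, as in [4].

**Definition 2.** A protocol has *convergence factor* $\varrho\in(0,1]$ if

$$x_i(k)-x_r(k-\kappa_{ir})=O(\varrho^k)$$

for every agent of every finite tree, all gains in $E$, all delays and all initial data. The implied constant may depend on all of these.

**Problem 1.** Given $(A,B,C)$, $E$ and $q$, the **arbitrarily fast scalable delayed regulated state synchronization problem** is to find, for each $\varrho\in(0,1)$, a protocol (3) with convergence factor $\varrho$.

An agent and its protocol together are described by

$$\mathcal A_0=\begin{pmatrix}A&BF_c\\0&A_c\end{pmatrix},\quad \mathcal B=\begin{pmatrix}BD_c\\B_c\end{pmatrix},\quad \mathcal C=\begin{pmatrix}C&0\\0&H_c\end{pmatrix},\quad \mathcal A(g)=\mathcal A_0+g\mathcal{BC}.$$

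**Lemma 2.** *If $\mathcal A(\gamma)$ has spectral radius less than $\varrho$ for every $\gamma\in E$, the protocol has convergence factor $\varrho$.*

*Proof.* Since $\kappa_{ir}=\kappa_{ij}+\kappa_{jr}$, the reference cancels in (2). For large $k$, the vector $\big(x_i(k)-x_r(k-\kappa_{ir}),\,x_{c,i}(k)\big)$ therefore obeys a recursion with matrix $\mathcal A(g_i)$, driven by delayed copies of the corresponding vector of the parent. At the root there is no forcing. Induction on the depth gives the claim. ∎

### A. Lower bound

We first state a lemma on zero-free functions. It can be deduced from the modified Cartan conjecture, proved in the preprint [15]. The Appendix gives a direct proof.

**Lemma 3.** *For $\gamma\in E$ and $\nu\in\mathbb N$, let $f_{\gamma,\nu}$ be holomorphic and zero-free on $\mathbb D$, with $f_{\gamma,\nu}(0)=1$. After passing to a subsequence, $E$ can be partitioned into blocks with the following properties.*

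1. *If $\gamma,\gamma'$ lie in the same block and $t_\nu\to0$, then $f_{\gamma,\nu}(t_\nu)/f_{\gamma',\nu}(t_\nu)\to1$.*
2. *If constants $\alpha_\gamma$ satisfy $\sum_\gamma\alpha_\gamma f_{\gamma,\nu}\equiv0$ for all $\nu$, then $\sum_{\gamma\in I}\alpha_\gamma=0$ for every block $I$.*

The next theorem makes no assumption on the agent. It also does not require the protocol states to converge.

**Theorem 1.** *There is a constant $c(E)\in(0,1]$, depending only on $E$, with the following property. Let $\lambda$ be an eigenvalue of $A$. Suppose that $q+r<\delta(E)$, or that $\lambda$ is real and $q+r<\delta_+(E)$. If a protocol (3) has convergence factor $\varrho$, then*

$$\varrho\ge c(E)\,|\lambda|.$$

*Proof of Theorem 1.* Put $d=q+r$. We may assume $|\lambda|>\varrho$. The first two steps produce a real polynomial $\Phi(t,g)$ such that

$$\deg_g\Phi\le d,\qquad \Phi(0,g)=1,\qquad \Phi(1/\lambda,0)=0,\qquad \Phi(t,\gamma)\ne0\quad(|t|<1/\varrho,\ \gamma\in E).\tag{4}$$

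*Step 1: construction of $\Phi$.* Let $M(t)=t\,\mathcal C(I-t\mathcal A_0)^{-1}\mathcal B$, the transfer matrix from $(\bar\zeta_i,\hat\zeta_i)$ to $(y_i,\xi_i)$. Its first $p$ rows are $G$ times the transfer matrix to $u_i$, so its rank is at most $d$. Hence

$$\det(I-t\mathcal A(g))=\det(I-t\mathcal A_0)\det(I-gM(t))\tag{5}$$

has degree at most $d$ in $g$.

Fix the gain of the root and let all delays be $1$. Let $e_i=(x_i,x_{c,i})$ start at zero, with all signals zero at negative times. Choose a real $x_r(0)$ and a component of $x_r$ whose generating function has a pole at $1/\lambda$. Let $\eta_i=\mathcal De_i$ be the same component of $x_i$.

The function $\tilde e_1$ is rational and regular at $0$. The generating function of the root's tracking error is holomorphic for $|t|<1/\varrho$, so $\tilde\eta_1$ has a pole at $1/\lambda$. Define

$$\Psi(t,g)=\mathcal D\,(I-t\mathcal A(g))^{-1}(I-t\mathcal A_0)\,\tilde e_1(t),$$

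and write $\Psi=\Theta/\Phi$ with $\Theta,\Phi$ coprime in $\mathbb R[t,g]$.

Then $\Phi$ divides the product of (5) and a polynomial in $t$ with constant term $1$. Thus $\deg_g\Phi\le d$, and $\Phi(0,g)$ is a nonzero constant, which we normalize to $1$. Since $\Psi(t,0)=\tilde\eta_1(t)$, we have $\Phi(1/\lambda,0)=0$.

*Step 2: $\Phi$ has no zeros at the admissible gains.* Fix $\gamma\in E$ and attach to the root an arbitrarily long path $2,3,\dots$ with all gains equal to $\gamma$. This does not change $e_1$. With $\mathcal R=(I-t\mathcal A(\gamma))^{-1}$ we have

$$\tilde e_{i+1}=-\gamma t^2\,\mathcal{RBC}\,\tilde e_i,\qquad \tilde e_2-t\tilde e_1=-t\,\mathcal R(I-t\mathcal A_0)\tilde e_1 .$$

The coefficient of $(g-\gamma)^l$ in the Taylor expansion of $\Psi$ is

$$\Psi_l=\mathcal D(t\mathcal{RBC})^l\mathcal R(I-t\mathcal A_0)\tilde e_1.$$

Consequently,

$$\tilde\eta_{l+2}-t\tilde\eta_{l+1}=-t(-\gamma t)^l\,\Psi_l(t).$$

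The left side generates $\eta_{l+2}(k)-\eta_{l+1}(k-1)=O(\varrho^k)$, and $\Psi_l$ is regular at $0$. So every $\Psi_l$ is holomorphic for $|t|<1/\varrho$.

Let $|\tau|<1/\varrho$. We have shown that $\Phi$ divides $\Theta$ in the ring $\mathbb C[[t-\tau,g-\gamma]]$. By coprimeness, the ideal $(\Theta,\Phi)$ of $\mathbb R[t,g]$ contains a nonzero polynomial in $t$ alone and one in $g$ alone. In the power series ring, $\Phi$ therefore divides both a power of $t-\tau$ and a power of $g-\gamma$. By unique factorization it is a unit, that is, $\Phi(\tau,\gamma)\neq0$. This proves (4).

*Step 3: a two-valued polynomial.* Suppose no $c(E)$ exists. Then there are agents and protocols satisfying the hypothesis with $t_\nu=\varrho_\nu/\lambda_\nu\to0$. We may assume that $d<s-1$ is fixed and that the same alternative of the hypothesis holds for all $\nu$. Apply Lemma 3 to

$$f_{\gamma,\nu}(t)=\Phi_\nu(t/\varrho_\nu,\gamma).$$

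Every vector $\alpha\in\mathbb R^E$ that annihilates the polynomials of degree at most $d$ satisfies $\sum_\gamma\alpha_\gamma f_{\gamma,\nu}\equiv0$. By property 2, it also annihilates the indicator of each block $I$. That indicator is therefore the restriction to $E$ of a real polynomial $P_I$ of degree at most $d$. Since $d<s$, we have $P_I=\sum_{\gamma\in I}\ell_\gamma$.

Choose $\gamma_I\in I$ for each block. Lagrange interpolation and property 1 give

$$0=\Phi_\nu(1/\lambda_\nu,0)=\sum_{\gamma\in E}\ell_\gamma(0)f_{\gamma,\nu}(t_\nu)=\sum_I f_{\gamma_I,\nu}(t_\nu)\big(P_I(0)+o(1)\big).\tag{6}$$

With a single block, $P_I=1$ and (6) is impossible. Hence every $P_I$ is nonconstant, and $d\ge\delta(E)$.

If the $\lambda_\nu$ are real, then $f_{\gamma_I,\nu}(t_\nu)>0$, because these functions are real and zero-free on $(-1,1)$ and equal $1$ at $0$. Then (6) forces $P_I(0)\le0$ for some $I$, so $d\ge\delta_+(E)$. Either alternative is contradicted. ∎

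### B. Protocol design

**Assumption 1.** The matrix $A$ is not nilpotent, and each of its nonzero eigenvalues is controllable and observable.

**Definition 3.** The agent is *regular* if every nonzero eigenvalue $\lambda$ of $A$ has geometric multiplicity one and

$$\operatorname{rank}\begin{pmatrix}\lambda I-A&-B\\C&0\end{pmatrix}=n+r.$$

Put $d=q+r$ and $G_e=\operatorname{diag}(G,I_q)$. Write the Smith–McMillan form of $tG_e$ over $\mathbb R[t]$ as

$$tG_e=U\operatorname{diag}(b_1/a_1,\dots,b_d/a_d,0)\,V.\tag{7}$$

Here $U$ and $V$ are unimodular, the zero block may be rectangular, $a_j$ and $b_j$ are coprime, $a_{j+1}\mid a_j$, $b_j\mid b_{j+1}$, $a_j(0)=1$ and $b_j(0)=0$.

Under Assumption 1, the standard description of poles and zeros [18] gives the following facts, for $\lambda\ne0$.

- The product $a_1\cdots a_d$ equals $\det(I-tA)$.
- The number of $a_j$ vanishing at $1/\lambda$ is $\dim\ker(\lambda I-A)$.
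- The number of $b_j$ vanishing at $1/\lambda$ is $n+r$ minus the rank in Definition 3.

Taking $q=0$ shows that every agent with $r=1$ is regular. This includes all agents with a single input or a single output. Define

$$c_j=b_1\cdots b_j\,a_{j+1}\cdots a_d,\qquad j=0,\dots,d.$$

**Lemma 4.** *Let Assumption 1 hold. Suppose that (a) $d\ge s-1$, or (b) the agent is regular and $d\ge\delta_A(E)$. For every $\varrho>0$ there are real polynomials $h_0,\dots,h_d$ with $h_0(0)=1$ such that*

$$\Phi(t,g)=\sum_{j=0}^d g^jc_j(t)h_j(t)\tag{8}$$

*has no zero with $|t|\le1/\varrho$ and $g\in E$.*

*Proof.* Let $Z$ be the zero set of $\prod_ja_jb_j$, and let $L$ be the degree of this product. Note that $0\in Z$. Say that a function has *flat value* $v$ at $\tau\in Z$ if it equals $v+O((t-\tau)^L)$.

Let $v_\tau=v_{\bar\tau}$ be nonzero real numbers, positive whenever $\tau$ is real. We claim that some real polynomial with these flat values has no zero in $|t|\le1/\varrho$. Choose logarithms of the $v_\tau$ symmetrically under conjugation. Hermite interpolation gives a real polynomial $\sigma$ with these logarithms as flat values. Then

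$$e^{\sigma(t)}=\sigma_0(t)+\omega(t)\prod_{\tau\in Z}(t-\tau)^L,$$

with $\sigma_0$ a real polynomial and $\omega$ real entire. Replacing $\omega$ by a sufficiently long Taylor polynomial proves the claim. We call the result a *zero-free interpolant*.

A real polynomial $\Phi$ with $\deg_g\Phi\le d$ has the form (8), with $h_0(0)=1$, if it satisfies the following condition:

(∗) At each $\tau\in Z$ it has a flat value $f_\tau(g)$ that contains the monomial $g^j$ only when $c_j(\tau)\ne0$, and $f_0=1$.

Indeed, the coefficient of $g^j$ then vanishes to order at least $L$ at every zero of $c_j$.

*Case (a).* Let $\mu_\tau$ be the number of $a_j$ vanishing at $\tau$. Divisibility and coprimeness give $c_{\mu_\tau}(\tau)\ne0$, and $\mu_0=0$. Choose a real polynomial $\Phi_0$ with $\deg_g\Phi_0\le d$ and flat values $g^{\mu_\tau}$. For $\gamma\in E$, let $\pi_\gamma$ be a zero-free interpolant of the values $\gamma^{\mu_\tau}$. Then

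$$\Phi(t,g)=\Phi_0(t,g)+\sum_{\gamma\in E}\big(\pi_\gamma(t)-\Phi_0(t,\gamma)\big)\ell_\gamma(g)$$

satisfies (∗), and $\Phi(t,\gamma)=\pi_\gamma(t)$.

*Case (b).* Let $Z_1$ be the zero set of $a_1$. By regularity, $c_0$ is the only $c_j$ that vanishes at a point of $Z_1$, and $c_0$ has no other zeros. So (∗) holds if $f_\tau(0)=0$ on $Z_1$ and $f_\tau=1$ on $Z\setminus Z_1$. Let $P$ attain $\delta_A(E)$.

Suppose first that $P(0)\notin\{0,1\}$. Take zero-free interpolants $\pi_1,\pi_0$ with values $1-P(0)$ and $-P(0)$, respectively, on $Z_1$, and value $1$ on $Z\setminus Z_1$. They exist because $P(0)<0$ whenever $Z_1$ contains a real point. Put

$$\Phi=\pi_1(t)P(g)+\pi_0(t)\big(1-P(g)\big).$$

Its flat value on $Z_1$ is $P(g)-P(0)$, so (∗) holds. At each gain, $\Phi$ equals $\pi_0$ or $\pi_1$.

Otherwise we may assume $P(0)=0$, replacing $P$ by $1-P$ if necessary. Let

$$Q(g)=\prod_{\gamma\in E,\ P(\gamma)=0}(1-g/\gamma),$$

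which has degree at most $d$. Let $\chi$ be a real polynomial with flat value $1$ on $Z_1$ and $0$ on $Z\setminus Z_1$. Choose $\varepsilon>0$ so that $\varepsilon|\chi(t)Q(\gamma)|<1$ for $|t|\le1/\varrho$ and $\gamma\in E$. Then choose a zero-free interpolant $\pi_0$ with value $\varepsilon$ on $Z_1$ and $1$ on $Z\setminus Z_1$. Put

$$\Phi=P(g)+\pi_0(t)\big(1-P(g)\big)-\varepsilon\chi(t)Q(g).$$

Its flat value on $Z_1$ is $P+\varepsilon(1-P-Q)$, which vanishes at $g=0$, so (∗) holds. At a gain $\gamma$, $\Phi$ equals $\pi_0$ or $1-\varepsilon\chi Q(\gamma)$. Both are zero-free on the disc. ∎

> **Protocol 1. Homogeneous MAS**
>
> **Step 1.** Compute (7), and take $h_0,\dots,h_d$ from Lemma 4.
>
> **Step 2.** Let $X=\operatorname{diag}(h_0,1,\dots,1)$. Let $Y$ be the $d\times d$ matrix with first row $(h_1,\dots,h_d)$, entries $-1$ on the subdiagonal, and zeros elsewhere.
>
> **Step 3.** Take for (3) a minimal realization of the transfer matrix
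> $$K(t)=-t\,V^{-1}\operatorname{diag}(YX^{-1},0)\,U^{-1}$$
> from $(\bar\zeta_i,\hat\zeta_i)$ to $(u_i,\xi_i)$. Since $K(0)=0$, it has no direct feedthrough.

**Theorem 2.** *Let Assumption 1 hold. Suppose that $q+r\ge s-1$, or that the agent is regular and $q+r\ge\delta_A(E)$. Then Problem 1 is solvable. Specifically, under Protocol 1 every $\mathcal A(\gamma)$, $\gamma\in E$, has spectral radius less than $\varrho$.*

*Proof of Theorem 2.* Let $a=\operatorname{diag}(a_j)$ and $b=\operatorname{diag}(b_j)$. The first row of $aX+gbY$ is

$$(a_1h_0+gb_1h_1,\ gb_1h_2,\ \dots,\ gb_1h_d).$$

The cofactor of its $j$th entry is $g^{j-1}b_2\cdots b_ja_{j+1}\cdots a_d$. Hence $\det(aX+gbY)=\Phi$, and

$$\det(I-gG_eK)=\det(I+ga^{-1}bYX^{-1})=\frac{\Phi(t,g)}{\det(I-tA)\,h_0(t)}.$$

It follows that

$$\det(I-t\mathcal A(g))=\frac{\det(I-tA_c)}{h_0(t)}\,\Phi(t,g).$$

By minimality, $\det(I-tA_c)$ is the least common denominator of the minors of $K$. It divides $h_0$, because $K=K_1X^{-1}K_2$ with $K_1,K_2$ polynomial. Thus $\det(I-t\mathcal A(\gamma))$ divides $\Phi(t,\gamma)$ and has no zero in $|t|\le1/\varrho$. Lemma 2 completes the proof. ∎

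**Corollary 1.**

1. *For a regular agent satisfying Assumption 1, Problem 1 is solvable if and only if $q+r\ge\delta_A(E)$.*
2. *If (1) holds for no $I$, then for any agent satisfying Assumption 1, Problem 1 is solvable if and only if $q+r\ge s-1$.*
3. *Messages of dimension $q$ suffice for asymptotic delayed regulated synchronization of all stabilizable and detectable agent models with a single input or a single output if and only if $q\ge\delta_+(E)-1$.*

*Proof.* Parts 1 and 2 combine Lemma 1 with Theorems 1 and 2. For necessity in part 3, apply Theorem 1 with $\varrho=1$ to a scalar agent with $\lambda>1/c(E)$. For sufficiency, the zero protocol works if $A$ has spectral radius less than one. Otherwise, apply Theorem 2 to a minimal realization of $G$. The remaining parts of the Kalman decomposition add only eigenvalues in $\mathbb D$ to $\mathcal A(\gamma)$. ∎

**Remark 2.** Deadbeat pole placement needs $q+r\ge s$. Indeed, if (5) equals $1$ for more than $d$ gains, it equals $1$ at $g=0$, and $A$ is nilpotent. The threshold for arbitrarily fast convergence can thus be half the deadbeat threshold. For agents that are not regular and gains that satisfy (1), our results only place the threshold for $q+r$ between $\delta_A(E)$ and $s-1$.

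## III. Heterogeneous MAS with Introspective Agents

Each node now carries a model

$$x_i(k+1)=A_ix_i(k)+B_iu_i(k),\qquad y_i=C_ix_i\in\mathbb R^p,\qquad z_i=C_i^mx_i,$$

with $x_i\in\mathbb R^{n_i}$, drawn from a given nonempty family. The signal $z_i$ is measured locally. The exosystem is $x_r(k+1)=A_rx_r(k)$, $y_r=C_rx_r$.

Protocols have the form (3), with additional terms linear in $z_i$ allowed in the state update and in $u_i$. Their matrices may depend on the node only through its model. Convergence factors are defined as in Definition 2, using the errors $y_i(k)-y_r(k-\kappa_{ir})$ and all assignments of models to nodes.

**Problem 2.** Given the family, the exosystem, $E$ and $q$, the **arbitrarily fast scalable delayed regulated output synchronization problem** is to find, for each $\varrho\in(0,1)$, protocols with convergence factor $\varrho$.

**Assumption 2.** The pair $(C_r,A_r)$ is observable and $A_r$ is invertible. For each model, $(A_i,B_i)$ is controllable, $(C_i^m,A_i)$ is observable, and

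$$\operatorname{rank}\begin{pmatrix}\lambda I-A_i&-B_i\\C_i&0\end{pmatrix}=n_i+p\quad\text{for every eigenvalue }\lambda\text{ of }A_r.$$

### A. Architecture of the protocol

A local precompensator moves the agent's own poles to zero and inserts a copy of the exosystem. Protocol 1 is then applied to the compensated agent. The compensated agents need not be identical.

### B. Protocol design

> **Protocol 2. Heterogeneous MAS**
>
> **Step 1.** Solve $\Pi_iA_r=A_i\Pi_i+B_i\Gamma_i$ and $C_i\Pi_i=C_r$. The rank condition in Assumption 2 guarantees a solution [19]. Choose $F_i$ and $J_i$ so that $A_i+B_iF_i$ and $A_i-J_iC_i^m$ are nilpotent.
>
> **Step 2.** With new inputs $v_i'$ and $v_i''$, apply
> $$\begin{aligned}\hat x_i(k+1)&=A_i\hat x_i(k)+B_iu_i(k)+J_i\big(z_i(k)-C_i^m\hat x_i(k)\big),\\ w_i(k+1)&=A_rw_i(k)+v_i'(k),\\ u_i&=\Gamma_iw_i+F_i(\hat x_i-\Pi_iw_i)+v_i''.\end{aligned}$$
>
> **Step 3.** Generate $(v_i',v_i'')$ and $\xi_i$ by Protocol 1 for the resulting system with output $y_i$.

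**Theorem 3.** *Let Assumption 2 hold.*

1. *Let $\lambda$ be an eigenvalue of $A_r$. If $q+p<\delta(E)$, or if $\lambda$ is real and $q+p<\delta_+(E)$, every achievable convergence factor is at least $c(E)|\lambda|$.*
2. *If $q+p\ge s-1$, Protocol 2 solves Problem 2.*
3. *Suppose every eigenvalue of $A_r$ has geometric multiplicity one, which is automatic for $p=1$. Then Problem 2 is solvable if and only if $q+p\ge\delta_{A_r}(E)$.*

*Proof of Theorem 3.* For part 1, use paths made of copies of one model. Feedback from $z_i$ changes only $\mathcal A_0$, and $M$ has $p+q$ rows, so (5) has degree at most $p+q$ in $g$. By observability, for some real $x_r(0)$ a component of $\tilde y_r$ has a pole at $1/\lambda$. Let $\eta_i$ be that component of $y_i$. Steps 1 and 2 of the proof of Theorem 1 then give (4) with $d=q+p$. Step 3 uses only (4), so the same constant can be used.

For the design, use the coordinates $w_i$, $\epsilon_i=x_i-\Pi_iw_i$ and $o_i=\hat x_i-x_i$. Then

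$$\begin{aligned}\epsilon_i(k+1)&=(A_i+B_iF_i)\epsilon_i(k)+B_iF_io_i(k)+B_iv_i''(k)-\Pi_iv_i'(k),\\ o_i(k+1)&=(A_i-J_iC_i^m)o_i(k),\\ y_i&=C_rw_i+C_i\epsilon_i.\end{aligned}$$

The state matrix is the direct sum of $A_r$ and a nilpotent matrix. Its nonzero eigenvalues are controllable through $v_i'$ and observable through $C_r$, so Assumption 1 holds.

The rank in Definition 3 is unchanged by state feedback and by changes of coordinates. With states $(w_i,x_i,o_i)$ and inputs $(v_i',u_i)$, the system matrix splits into three blocks, each of full row rank at every eigenvalue of $A_r$. The compensated agent therefore has normal rank $p$, and it is regular under the hypothesis of part 3.

Under the inequality of part 2 or part 3, Theorem 2 makes all local spectral radii less than $\varrho$. Subtracting $x_r(k-\kappa_{ir})$ from $w_i(k)$ and arguing as in Lemma 2 gives output errors of order $O(\varrho^k)$. Necessity in part 3 follows from part 1. ∎

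## IV. Numerical Examples

### Example 1. Homogeneous MAS

The weights $\{1,2,4,10\}$ give $E=\{1/3,1/2,2/3,5/6\}$. The polynomial $P(g)=(3g-1)(5-6g)$ takes the values $0,1,1,0$ on $E$, and $P(0)=-5$. Hence $\delta(E)=\delta_+(E)=2$.

Consider $x_i(k+1)=\lambda x_i(k)+u_i(k)$, $y_i=x_i$, with any real $\lambda\ne0$. For an integer $\nu\ge1$, put

$$\beta=(6/5)^{1/\nu}-1,\qquad \pi(t)=(1+\beta\lambda^3t^3)^\nu,\qquad h(t)=\frac{6-5\pi(t)}{1-\lambda t}.$$

Then $h$ is a polynomial with $h(0)=1$. With $t$ the unit delay, use the strictly causal protocol

$$\xi_i=t\,\bar\zeta_i,\qquad h(t)\,u_i=\frac{\pi(t)-1}{t^2}\,\big(18\hat\zeta_i-21\xi_i\big),$$

which exchanges one scalar. Its closed-loop polynomial is

$$6-5\pi+(\pi-1)(21g-18g^2)=1+(\pi-1)P(g).$$

This equals $1$ or $\pi$ on $E$. All nonzero closed-loop eigenvalues have modulus $|\lambda|\beta^{1/3}$, which tends to zero as $\nu\to\infty$.

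The weights $\{1,2,3,4\}$ give $E=\{1/3,1/2,3/5,2/3\}$. These gains do not split into two pairs with equal sums, so $\delta(E)=3$. With one scalar, no protocol (3) synchronizes the agents once $|\lambda|>1/c(E)$. With two scalars, every rate is achievable for every $\lambda$.

### Example 2. Heterogeneous MAS

Let $E=\frac1{14}\{1,3,7,9,11\}$. The terms in (1) are proportional to $2,-5,10,-10,3$. The only nonempty proper subsets with sum zero are $\{10,-10\}$ and its complement. The only nonconstant polynomials of degree below four that map $E$ into $\{0,1\}$ are therefore

$$P(g)=\tfrac1{96}(14g+1)(14g-7)(14g-9)$$

and $1-P$. Since $P(0)=21/32$, we have $\delta(E)=3$ and $\delta_+(E)=4$.

For single-output agents satisfying Assumption 2, arbitrarily fast tracking of a sinusoid with nonreal poles thus requires exactly two scalars. Arbitrarily fast tracking of a constant requires exactly three.

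## Appendix: Proof of Lemma 3

We claim no novelty for this appendix. The Wronskian method goes back to [12] and [13]. A quantitative Wronskian criterion for linear dependence, and its use for this kind of problem, are due to Eremenko, Xu and Zhang [15]. Below, $W$ denotes a Wronskian, and $C$ denotes constants that may change from line to line.

**Lemma 5.** *For each $l\ge1$ there are $C,\theta>0$ with the following property. Let $\varphi_1,\dots,\varphi_l$ be holomorphic and bounded by $1$ on $\mathbb D$. Suppose $|W(\varphi_1,\dots,\varphi_l)|\le\varepsilon$ for $|t|\le1/2$, where $0<\varepsilon\le1$. Then there are constants $|\beta_j|\le1$, one of them equal to $1$, such that $|\sum_j\beta_j\varphi_j|\le C\varepsilon^\theta$ for $|t|\le1/4$.*

*Proof.* We first recall a minimum modulus estimate. There is an absolute constant $\Lambda\ge1$ such that, if $F$ is holomorphic on $\overline{\mathbb D}$, $|F|\le1$ and $|t_0|\le2/3$, then $|F|\ge|F(t_0)|^\Lambda$ on some circle $|t|=R$ with $R\in[1/3,2/3]$.

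To see this, assume $F(t_0)\ne0$. Write $-\log|F|$ as a nonnegative harmonic function plus the Green functions $\mathsf G(t,a)$ of the zeros $a$. Harnack's inequality handles the harmonic part. On $|t|=R$ we have $\mathsf G(t,a)\le\mathsf G(R,|a|)$. The mean of the latter over $R\in[1/3,2/3]$ is at most $C(1-|a|)\le C'\mathsf G(t_0,a)$. Summing over the zeros and averaging over $R$ gives the estimate.

Now use induction on $l$, the case $l=1$ being trivial. Let $W_0=W(\varphi_1,\dots,\varphi_{l-1})$. If $|W_0|\le\varepsilon^{1/(4\Lambda)}$ for $|t|\le1/2$, apply the induction hypothesis. Otherwise, since $|W_0|\le C$ for $|t|\le3/4$, the rescaled estimate gives a circle of radius in $[1/4,1/2]$ on which $|W_0|\ge\varepsilon^{1/4}/C$.

Near this circle, define functions $\alpha_j$ by

$$\varphi_l^{(i)}=\sum_{j<l}\alpha_j\varphi_j^{(i)},\qquad 0\le i\le l-2.$$

Differentiation shows that $\sum_j\alpha_j'\varphi_j^{(i)}$ is zero for $i<l-2$ and equals $W/W_0$ for $i=l-2$. By Cramer's rule,

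$$|\alpha_j'|\le C|W|/|W_0|^2\le C\varepsilon^{1/2}$$

on the circle. Fix a point $t_1$ on it. Then $|\varphi_l-\sum_j\alpha_j(t_1)\varphi_j|\le C\varepsilon^{1/2}$ on the circle, and hence inside it. Divide by a coefficient of largest modulus, which is at least $1$. ∎

In the next lemma all functions depend on an index $\nu\to\infty$, which is suppressed.

**Lemma 6.** *Let $f_1,\dots,f_l$ be holomorphic and zero-free on a fixed disc about $0$, with $f_j(0)=1$. Suppose that $\max_{|t|\le R}|f_j|\to\infty$ for every $j$ and every small $R>0$. Then no uniformly bounded holomorphic functions $\alpha_j$ satisfy $\sum_j\alpha_jf_j=1$ on that disc.*

*Proof.* We use induction on $l$, the case $l=0$ being trivial. Suppose such $\alpha_j$ exist, and rescale so that all functions are holomorphic on $\overline{\mathbb D}$. Put

$$\varphi_j=\alpha_jf_j,\qquad \Delta=\frac{W(\varphi_1,\dots,\varphi_l)}{f_1\cdots f_l},\qquad v=\max\{0,\log|f_1|,\dots,\log|f_l|\}.$$

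Let $T(R)$ be the mean of $v$ on $|t|=R$, a nondecreasing function of $R$. Since $\log|f_j|$ has mean zero, its absolute value has mean at most $2T(R)$. Choose $\log f_j(0)=0$. The $i$th Taylor coefficient of $\log f_j$ then has modulus at most $4T(R)R^{-i}$, so

$$|\log f_j(t)|\le\frac{4T(R)|t|}{R-|t|},\qquad |(\log f_j)^{(i)}(t)|\le\frac{4\,i!\,T(R)}{(R-|t|)^{i+1}}.\tag{9}$$

In particular, $T(1/2)\to\infty$.

For large $\nu$ there is $R\in[1/2,3/4]$ with $T(R+1/T(R))\le2T(R)$. Otherwise the iteration $R\mapsto R+1/T(R)$, started at $1/2$, would double $T$ at every step while staying below $1/2+2/T(1/2)$. Fix such an $R$ and write $T=T(R)$.

For $i<l$, the quotient $\varphi_j^{(i)}/f_j$ is a polynomial in $\alpha_j$, its derivatives, and the derivatives of $\log f_j$. By (9) at radius $R+1/T$, it is bounded by $T^C$ on $|t|=R$. Hence $|\Delta|\le T^C$ on this circle.

The columns of the Wronskian matrix sum to $(1,0,\dots,0)^{\mathsf T}$. Replacing the $j$th column by this sum shows that also $|\Delta f_j|\le T^C$. Thus $\log|\Delta|\le C\log T-v$ on the circle. The Poisson kernel is at least $1/3$ for $|t|\le R/2$, so subharmonicity gives

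$$\log|\Delta(t)|\le C\log T-T/3,\qquad |t|\le1/4.$$

Fix $0<R_0<\min\{1/(384\,l),\ \theta/68\}$, with $\theta$ from Lemma 5. For $|t|\le R_0$, (9) gives $|\log f_j|\le16R_0T$. For large $\nu$ we therefore have $|W|\le e^{-T/4}$ and $|\varphi_j|\le e^{17R_0T}$ on this disc.

Apply Lemma 5 to the functions $e^{-17R_0T}\varphi_j(R_0t)$. It gives a combination $\sigma=\sum_j\beta_j\varphi_j$ with

$$|\sigma|\le Ce^{(17R_0-\theta/4)T}\to0,\qquad |t|\le R_0/4.$$

After passing to a subsequence and relabeling, $\beta_l=1$. Then

$$\sum_{j<l}\frac{(1-\beta_j)\alpha_j}{1-\sigma}\,f_j=1$$

on $|t|<R_0/4$, with uniformly bounded coefficients. This contradicts the induction hypothesis. ∎

*Proof of Lemma 3.* Pass to a subsequence on which each ratio $f_\gamma/f_{\gamma'}$ either is uniformly bounded near $0$, or has maximum tending to infinity on every small disc about $0$. In the first case, Schwarz's lemma gives $|f_\gamma/f_{\gamma'}-1|\le C|t|$ on a fixed disc. The first case therefore defines an equivalence relation, and its classes have property 1.

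Choose a representative $\gamma_I$ of each class $I$. A relation as in property 2 reads

$$\sum_I\alpha_I(t)f_{\gamma_I}(t)=0,\qquad \alpha_I=\sum_{\gamma\in I}\alpha_\gamma f_\gamma/f_{\gamma_I},$$

where $|\alpha_I(t)-\sum_{\gamma\in I}\alpha_\gamma|\le C|t|$. If $\sum_{\gamma\in J}\alpha_\gamma\neq0$ for a class $J$, then $\alpha_J$ is bounded away from zero on a fixed disc. On that disc,

$$\sum_{I\ne J}\Big(-\frac{\alpha_I}{\alpha_J}\Big)\frac{f_{\gamma_I}}{f_{\gamma_J}}=1,$$

which contradicts Lemma 6. ∎

## References

[1] R. Olfati-Saber, J. A. Fax and R. M. Murray, "Consensus and cooperation in networked multi-agent systems," *Proc. IEEE* 95, 2007.

[2] "State synchronization of discrete-time multi-agent systems in presence of unknown nonuniform communication delays: a scale-free protocol design," arXiv:2102.05798, 2021.

[3] Z. Liu, A. Saberi, A. A. Stoorvogel and R. Li, "Delayed state synchronization of continuous-time multi-agent systems in the presence of unknown communication delays," arXiv:1903.05794, 2019.

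[4] D. Nojavanzadeh, Z. Liu, A. Saberi and A. A. Stoorvogel, "Scale-free design for delayed regulated synchronization of homogeneous and heterogeneous discrete-time multi-agent systems subject to unknown non-uniform and arbitrarily large communication delays," arXiv:2007.03478, 2020.

[5] P. P. Khargonekar and A. Tannenbaum, "Non-Euclidean metrics and the robust stabilization of systems with parameter uncertainty," *IEEE Trans. Automat. Control* 30, 1985.

[6] K. You and L. Xie, "Network topology and communication data rate for consensusability of discrete-time multi-agent systems," *IEEE Trans. Automat. Control* 56, 2011.

[7] A. N. Gündeş, "Simultaneous stabilizability of P and KP," *Systems Control Lett.* 27, 1996.

[8] M. Vidyasagar and N. Viswanadham, "Algebraic design techniques for reliable stabilization," *IEEE Trans. Automat. Control* 27, 1982.

[9] B. K. Ghosh and C. I. Byrnes, "Simultaneous stabilization and simultaneous pole-placement by nonswitching dynamic compensation," *IEEE Trans. Automat. Control* 28, 1983.

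[10] V. Blondel, M. Gevers, R. Mortini and R. Rupp, "Simultaneous stabilization of three or more plants: conditions on the positive real axis do not suffice," *SIAM J. Control Optim.* 32, 1994.

[11] A. Eremenko, "Simultaneous stabilization, avoidance and Goldberg's constants," arXiv:1208.0778, 2012.

[12] A. Bloch, "Sur les systèmes de fonctions holomorphes à variétés linéaires lacunaires," *Ann. Sci. École Norm. Sup.* 43, 1926.

[13] H. Cartan, "Sur les systèmes de fonctions holomorphes à variétés linéaires lacunaires et leurs applications," *Ann. Sci. École Norm. Sup.* 45, 1928.

[14] K. Yamanoi, "Bloch's principle for holomorphic maps into subvarieties of semi-abelian varieties," arXiv:2304.05715, 2023.

[15] A. Eremenko, Z. Xu and T. Zhang, "The modified Cartan conjecture," arXiv:2609.23674, 2026.

[16] D. C. Youla, J. J. Bongiorno and C. N. Lu, "Single-loop feedback stabilization of linear multivariable dynamical plants," *Automatica* 10, 1974.

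[17] J. von zur Gathen and J. R. Roche, "Polynomials with two values," *Combinatorica* 17, 1997.

[18] H. H. Rosenbrock, *State-Space and Multivariable Theory*, Nelson, 1970.

[19] B. A. Francis, "The linear multivariable regulator problem," *SIAM J. Control Optim.* 15, 1977.
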